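# Reaching Equilibrium in Episodic Stochastic Games Using a Variable Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bowling and Veloso proposed that a learner can be made to converge in self-play just by varying its learning rate, and proved this for two-player, two-action matrix games. We examine the proposal for projected REINFORCE in finite discounted stochastic games, played in episodes that can begin in any state. Rewards are scaled to $[1,2]$, exploration follows a fixed schedule, and each player picks one nonnegative learning rate before each episode from its own experience. We prove that one such rule makes the policies converge almost surely to an exact stationary Nash equilibrium in every game whose rewards take finitely many values, with any number of players. The rule also learns a best response to opponents who become stationary. The result depends on the kind of noise in the gradient. With exact gradients there is a game in which no learning rates lead close to equilibrium from an open set of starting points. With continuously distributed rewards there is a game in which no learning rates give exact convergence. For arbitrary bounded rewards, a simple "Win or Learn Fast" rule still converges almost surely to an $\varepsilon$-equilibrium. The guarantees are asymptotic, and we make no claim of efficiency.

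*Key words:* Multiagent learning, policy gradient, stochastic games, learning rates

## 1 Introduction

When several agents learn in one environment, each changes the problem that the others are trying to solve. An update that reliably improves a lone agent's policy can then chase the other agents forever. The usual remedy is to redesign the update.

Bowling and Veloso (1) suggested keeping the update and varying only the learning rate. Their WoLF principle, "Win or Learn Fast," raises the rate when the agent is doing badly. They proved that it makes gradient ascent converge in two-player, two-action matrix games when each player knows an equilibrium. Their experiments pointed to a much broader claim, covering general-sum stochastic games and players who cannot observe one another. Guarantees based on learning rates have nevertheless stayed confined to games with special structure, as discussed in (2, Section 3.2).

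In this article we settle the broad question for a standard sampled gradient algorithm, projected REINFORCE (3; 4), in the episodic setting of Section 2.1. A player controls one nonnegative number per episode and must choose it before seeing the episode. It therefore cannot select the samples it likes. Before projection, its expected step is always a nonnegative multiple of its true gradient.

Our main result is that this control suffices for almost sure convergence to an exact Nash equilibrium whenever rewards take finitely many values. This includes every game with deterministic rewards, which is the reward model of (1). The game need not be zero-sum, potential or generic. The players need not know the rewards, the transitions, or how many other players there are. Table 1 places this result among our others.

| Gradient | $\varepsilon$-equilibrium, for each $\varepsilon>0$ | Exact equilibrium |
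|---|---|---|
| Exact | No (Theorem 1) | No (Theorem 1) |
| Sampled, finitely many reward values | Yes (Theorem 4) | **Yes (Theorem 2)** |
| Sampled, arbitrary rewards in $[1,2]$ | Yes (Theorem 4) | No (Theorem 3) |

Table 1. Can learning rates guarantee almost sure convergence in every game and from every starting point?

Section 2 gives the framework and reviews earlier algorithms. Section 3 proves the main theorem and the two negative results. The rule behind the main theorem is elaborate, so Section 4 presents a simple WoLF rule that reaches approximate equilibria. Section 5 concludes.

## 2 Stochastic Games and Learning

### 2.1 Framework

A *stochastic game* has players $1,\dots,n$, a finite state set $\mathcal S$, finite action sets $\mathcal A_i$, and a discount factor $\gamma\in[0,1)$. The state and joint action determine a distribution over the players' rewards and the next state. All rewards lie in $[1,2]$. Rewards with known bounds can be put in this range without changing the equilibria. We call the rewards *discrete* if only finitely many values can occur.

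The game is played in episodes $t=1,2,\dots$. An episode starts in a state drawn from a distribution $\mu$ with full support. After each step it ends with probability $1-\gamma$, independently of everything else. Throughout an episode, player $i$ follows a stationary policy $\pi_i\in\Pi_i$, where $\Pi_i$ is a product of one probability simplex per state. A learner knows $\mathcal S$, $\mathcal A_i$ and $\gamma$, counts the episodes, and can randomize privately. It observes only the states and its own actions and rewards.

Let $V_i^\pi(s)$ be the discounted value of the profile $\pi$. The *regret* of player $i$ is

$$\mathrm{reg}_i(\pi)=\max_{s}\max_{\sigma\in\Pi_i}\left(V_i^{\sigma,\pi_{-i}}(s)-V_i^{\pi}(s)\right).$$

A profile is a *Nash equilibrium* if all regrets are zero, and an *$\varepsilon$-equilibrium* if all are at most $\varepsilon$.

Fixing $\pi_{-i}$ leaves player $i$ with a Markov decision process (MDP). We write $M_i(\pi_{-i})$ for its vector of mean rewards and transition probabilities. This vector is affine in each other player's policy. Values have the form $(I-\gamma P)^{-1}r$, and the maximum over $\sigma$ is attained at a deterministic policy. Hence regret is a Lipschitz, semialgebraic function of $(\pi_i,M_i)$, and also of $\pi$.

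We use two classical results.

- **Fink's theorem** (5). Every finite discounted stochastic game has a Nash equilibrium in the sense above. In particular, so does the game among any subset of players when the rest have fixed policies.
- **The Łojasiewicz inequality** (6, Section 2.6). Let $f\ge0$ be a continuous semialgebraic function on a compact semialgebraic set, with nonempty zero set $E$. There are $K,\theta>0$ such that $\mathrm{dist}(y,E)\le Kf(y)^\theta$ for all $y$.

Norms are Euclidean unless marked otherwise. Constants may depend on the game. In almost sure statements they may also depend on the sample path.

### 2.2 Properties

We use pathwise versions of the two criteria introduced in (1).

**Property 1** *(Rationality) Almost surely, if the other players' policies are eventually constant, the learner's policy converges to one with zero regret against them.*

**Property 2** *(Convergence) In self-play the policies converge almost surely to a Nash equilibrium.*

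The original rationality property assumes only that the opponents converge. No algorithm satisfies the pathwise form of that stronger property. In matching pennies, let an opponent who sees the learner's policy play Heads with probability $\frac12+\frac{(-1)^j}{j+2}$ in phase $j\ge1$. Let the phase end when the learner gives its best response probability at least $3/4$. Either some phase lasts forever, and the learner fails to respond to it, or the opponent converges and the learner does not. In Section 4 we recover the stronger property up to $\varepsilon$.

### 2.3 Previous Algorithms

**Gradient ascent.** With a constant rate, gradient ascent can cycle even with two actions (7). The convergence theorems for WoLF (1) and its no-regret successor (8) concern two-player, two-action games. Independent policy gradient has guarantees in zero-sum stochastic games with separated learning rates (4), in Markov potential games (9), and locally near equilibria that satisfy a second-order condition (10). Shugart and Altschuler (11) obtain convergence from step sizes alone in unconstrained convex-concave problems, using steps that are periodically negative.

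**Modified updates.** Payoff-based learners with redesigned updates converge in zero-sum stochastic games (12; 13) and identical-interest ones (13). AWESOME (14) is rational and convergent in all repeated matrix games, but it needs a precomputed equilibrium and observes the other players' actions.

**Random search.** The closest results for general games come from the regret testing of Foster and Young (15), in which a dissatisfied player draws a new strategy at random. Germano and Lugosi (16) localized the search and obtained almost sure convergence to equilibrium in generic matrix games. Related methods reach approximate equilibria in symmetric stochastic games (17). In all of these, a player sets its policy directly.

We borrow several ideas from this last group. Testing and localization come from (15; 16), and signalling through play from (18; 19). Letting dissatisfaction spread between players is an idea of (20), and enlarging the set of dissatisfied players is the proof strategy of (2). Our task is to carry out such a search, in every game, when a player cannot set its policy or even choose the direction in which it moves.

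## 3 Theoretical Analysis

We first define the update and show that learning rates are not enough when the gradient is exact. We then show how sampling changes this, and prove the main theorem.

### 3.1 Sampled Gradient Ascent

We drop the player index when it is not needed. A player keeps a parameter $x\in\Pi_i$ and plays

$$\pi=(1-\xi_t)x+\xi_t u,$$

where $u$ is the uniform policy. The exploration rates $\xi_t\in(0,1)$ are nonincreasing and fixed in advance.

Let $G$ be the player's total reward in an episode, and let $N(s,a)$ count the times it took action $a$ in state $s$. After the episode it updates

$$x\leftarrow \mathrm{Proj}(x+\ell_t\hat g),\qquad \hat g(s,a)=\frac{G\,N(s,a)}{\pi(s,a)}. \tag{1}$$

Along $\Pi_i$, the vector $\hat g$ is an unbiased estimate of the gradient of $\sum_s\mu(s)V_i^\pi(s)$ in the player's own policy. This is the algorithm of (4), with a factor $1-\xi_t$ absorbed into the rate. The *learning rate* $\ell_t\ge0$ must be chosen before episode $t$.

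The Euclidean projection is nonexpansive and acts separately at each state. On one simplex it is $\mathrm{Proj}(y)_a=\max(y_a-\tau,0)$, where the threshold $\tau$ makes the entries sum to one.

We record two estimates. The episode length $H$ is geometric and $G\le 2H$. Given $H$, the reciprocal probability of each chosen action has mean $|\mathcal A_i|$. So, given any past,

$$\mathbb E\|\hat g\|\le\kappa:=2\max_i|\mathcal A_i|\;\mathbb E H^2. \tag{2}$$

Next, a player's *empirical MDP* for a batch of $W$ episodes consists of the average rewards and transition frequencies in their first steps. Entries for unvisited pairs are filled in arbitrarily. If exploration is at least $\xi$, each pair $(s,a)$ begins an episode with probability at least $\mu(s)\xi/|\mathcal A_i|$. Apply the Azuma–Hoeffding inequality to the visit counts and to the summed errors. For $0<d\le1$, every entry is then within $d$ of an average of its true values over the batch, except with probability

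$$C\exp(-c\,\xi^2d^2W), \tag{3}$$

where $C,c>0$ depend only on the game.

### 3.2 Analysis of Exact Gradient Ascent

**Theorem 1** *Replace $\hat g$ in equation 1 by the exact gradient. There is a two-player, three-action matrix game, and a nonempty open set of initial parameters, with the following property. For all nonnegative learning rates, in every episode some player has regret at least $(1-\xi^1)(1-\xi^2)/500$, where $\xi^1,\xi^2$ are the players' current exploration rates.*

**Proof.** We use a cyclic game of Shapley's type (21), with one state and $\gamma=0$. Label the actions by $\mathbb Z_6$, with the even labels belonging to one player and the odd labels to the other. Action $j$ earns $1$ against $j-1$, earns $0$ against $j+1$, and earns $-9$ against $j+3$. Rescaling to $[1,2]$ divides regrets by ten.

All actions earn the same against the uniform policy. Exploration therefore only rescales the learning rates. Also, a player's regret at the policies is at least $(1-\xi^1)(1-\xi^2)$ times its regret at the parameters. It suffices to show that, without rescaling or exploration, some regret always exceeds $1/50$.

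Let $p_j$ be the probability of action $j$. Its value is $g_j=p_{j-1}-9p_{j+3}$, and each player's three values have mean $-8/3$. Put

$$D_j=g_{j+1}-g_{j-1}=p_j-10p_{j-2}+9p_{j+2},$$

$$K_j=\left\{p:\ p_j\ge\tfrac{10}{11},\ \text{and}\ \left(p_{j+3}=0\ \text{or}\ p_{j-1}\ge\tfrac{10}{11}\right)\right\}.$$

Each $K_j$ has nonempty interior. We show that their union is invariant. Let $p\in K_j$.

Consider first the owner of $j-1$, $j+1$ and $j+3$. Here $g_{j\pm1}>-8/3>g_{j+3}$, and the projection threshold is at least $-8\ell/3$. So $p_{j+3}$ does not increase. If the vector with entries $p_a+\ell(g_a+8/3)$ is nonnegative, it is the new strategy, and $p_{j-1}$ does not decrease. Otherwise the new $p_{j+3}$ is zero. In both cases the second condition defining $K_j$ is preserved.

For the other player, that second condition gives $D_{j-1}\ge0$. If also $D_{j+1}\le0$, then $j$ is a best action. A best action never loses probability in a projected step, so the new point lies in $K_j$.

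Suppose instead that $D_{j+1}>0$. This forces $p_{j-1}<10/11$, hence $p_{j+3}=0$, and hence $p_{j+1}>10/11$. Thus $p\in K_{j+1}$. Moreover $D_{j+2}<0$, because $p_j\ge10/11$. The previous case applies with $j+1$ in place of $j$, which proves invariance.

Finally, suppose both regrets are at most $1/50$ at a point of $K_j$. Since $g_{j+1}-g_{j+3}\ge8$, we have $p_{j+3}\le1/400$. Then $D_{j-1}\ge1/2$, so $p_{j-2}\le1/25$. Then $D_j\ge1/2$, so $p_{j-1}\le1/25$. Then $D_{j+1}\ge1/2$, so the owner of $j$ has regret at least $5/11$. This is a contradiction. □

### 3.3 Variable Learning Rate

Sampling gives a player a way out of such traps. Suppose an episode lasts one step, with state $s$, action $a$ and reward $r$. Then equation 1 adds $\ell r/\pi(s,a)$ to the single coordinate $(s,a)$ and projects. We call this a *push* on $(s,a)$. A few pushes of the right sizes reach any target exactly.

**Lemma 1** *Let $x$ and $z$ lie in a simplex. Push once on each action $b$, in any order, by the amount*

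$$c_b=\max_a(x_a-z_a)-(x_b-z_b),$$

*computed from the current $x$. The result is $z$.*

**Proof.** Call $x_a-z_a$ the excess of $a$, and let $e\ge0$ be the largest excess. Let $y$ be $x$ with $c_b$ added to coordinate $b$. Then $y_a\le z_a+e$ for all $a$. Equality holds at $b$ and at every action of largest excess.

Since $\sum_a\max(y_a-e,0)\le1$, the projection threshold satisfies $\tau\le e$. After projection, the actions just named have excess $e-\tau\ge0$, and no action has more. So the set of actions of largest excess keeps its members and gains $b$. At the end all excesses are equal. They sum to zero, so they vanish. □

The player cannot make the required episode happen, but it can bet on it. The procedure in Table 2 picks the rate that would be correct if a guessed episode occurred. A lost bet may move the parameter further away, in which case the next stake is larger, as in a gambler's doubling strategy. Once $x=z$, the rate is zero.

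> Go through the pairs $(s,a)$ cyclically, one pair per episode. Before each episode:
>
> (1) Draw $\tilde r$ uniformly from the distinct reward values received so far. If there are none, take $\tilde r=1$.
>
> (2) Let $c=\max_b\,(x-z)(s,b)-(x-z)(s,a)$.
>
> (3) Use the learning rate $\ell=c\,\pi(s,a)/\tilde r$.

Table 2. Steering the parameter $x$ to a target $z\in\Pi_i$.

**Lemma 2** *For every game with discrete rewards there is $B_0$ such that the following holds. Let a player steer from $x_0$ to $z$ for $B\ge B_0$ episodes, with exploration at least $1/\log(B+2)$. Given any past, and whatever the others do, with probability at least $1-2B^{-2}$:*

*(a) $\|x-z\|\le e^{B^2}\|x_0-z\|$ throughout, and*

*(b) either $x=z$ at the end, or the player receives a reward value that it has never received before.*

**Proof.** We have $\ell\le2\|x-z\|$. By nonexpansiveness and equation 2, the distance after $j$ episodes, divided by $(1+2\kappa)^j$, is a nonnegative supermartingale. By the maximal inequality, the distance ever exceeds $B^2(1+2\kappa)^B\|x_0-z\|$ with probability at most $B^{-2}$. This gives (a) for large $B$.

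Call an episode lucky if it consists of one step at the scheduled pair, and its reward is either $\tilde r$ or a new value. Let $R$ be the number of possible reward values. The guess is private, so an episode is lucky with conditional probability at least

$$\frac{(1-\gamma)\min_s\mu(s)}{|\mathcal A_i|\,R\,\log(B+2)}.$$

A full cycle has $J=|\mathcal S||\mathcal A_i|$ episodes. For some $c'>0$, the probability that no cycle is entirely lucky is at most $\exp(-c'\lfloor B/J\rfloor/\log^J(B+2))$. This is below $B^{-2}$ for large $B$. By Lemma 1, a lucky cycle with no new value ends at $z$. □

By (a), a sufficiently short move can be made without a noticeable excursion. We therefore need targets that converge to an equilibrium very quickly, and we must find them while hardly moving.

### 3.4 Analysis of Sampled Gradient Ascent

Our main result is the following.

**Theorem 2** *There are an exploration schedule and a learning rate rule, with rates in $[0,2]$, that have the following property. In every stochastic game with discrete rewards, played as in Section 2.1, if all players use them in equation 1, then from any initial parameters the policies converge almost surely to a Nash equilibrium.*

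The proof has two parts. First we let the players ask about hypothetical profiles. In a *query of accuracy $\delta$*, each player $i$ submits a policy $v_i$ and receives an MDP within $\delta$ of $M_i(v_{-i})$ in the maximum norm. We show that queries suffice to find suitable targets. Then we answer the queries using only learning rates.

#### 3.4.1 Finding the Targets

Say that $j\ne i$ *influences* $i$ if $M_i$ depends on $\pi_j$. The *ancestors* of $i$ are $i$ itself and all players with a chain of influence to $i$. Let $h_i$ be their number. A *class* is a maximal set of mutual ancestors. Members of a class have the same ancestors, and an ancestor outside the class has a strictly smaller count. The regret of $i$ depends only on the policies of its ancestors.

A class cannot send information to its outside ancestors. Their small adjustments could therefore force it to jump between distant equilibria forever. We prevent this by making each class's tolerance much larger than all the remaining movement of those ancestors. The scales we use are

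$$\delta_k(j)=\exp(-2^k/k^{j}).$$

For fixed $j\ge0$ and $\theta>0$, as $k\to\infty$,

$$\delta_k(j)=o(\delta_k(j+1)),\qquad \sum_{l>k}\delta_l(j)=o(\delta_k(j)),\qquad \delta_k(j)^\theta=o(\delta_{k+1}(j+1)). \tag{4}$$

Each player keeps a target $w_i$, initially equal to its parameter, and revises it in stages $k=1,2,\dots$ as shown in Table 3. We write $w^k$ for the targets after stage $k$.

> Let $L=\lceil\delta_k(0)^{-k}\rceil$. All queries ask for accuracy $\delta_k(0)$.
>
> *Broadcast subroutine.* Some players start with a flag up, and the rest with it down. Repeat $L$ times:
>
> - Each player draws two deterministic policies independently and uniformly.
> - In one query, everyone submits the first policy.
> - In another query, flagged players submit the second policy and the rest submit the first.
> - A player whose two answers differ by more than $2\delta_k(0)$ in some entry raises its flag.
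>
> (1) *Count.* Each player draws a slot uniformly from $\{1,\dots,L\}$. Run one broadcast per slot, started by the players who drew it. Player $i$ sets $\hat h_i$ to the number of these broadcasts that end with its flag up.
>
> (2) *Draw.* Each player draws $d_i^1,\dots,d_i^L$ independently and uniformly from $[-1,1]^{\mathcal S\times\mathcal A_i}$.
>
> (3) *Search.* For $h=1,\dots,k$, first with $\rho=\delta_k(2h)$ and then with $\rho=1$, and for $l=1,\dots,L$:
>
> - The *searchers* are the players with $\hat h_i=h$ who have not yet accepted in this stage.
> - Make a query in which each searcher submits the candidate $\mathrm{Proj}(w_i+\rho d_i^l)$ and every other player submits its current target.
> - Run a broadcast, started by the searchers whose candidates have regret above $\delta_k(2h-1)$ in the MDPs they received.
> - A searcher whose flag is still down *accepts*, replacing $w_i$ by its candidate.

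Table 3. Stage $k$ of the search for targets. The number of queries depends only on $k$.

We regard all random draws in a stage as made in advance, whether or not they are used.

**Lemma 3** *Almost surely, if all but finitely many queries have the requested accuracy, then the following hold in every late stage.*

*(a) Each broadcast ends with $i$'s flag up exactly when some ancestor of $i$ started it.*

*(b) $\hat h_i=h_i$ for all $i$.*

*(c) The joint directions $d^1,\dots,d^L$ are $\delta_k(0)$-dense, in the maximum norm, in the product of the players' cubes.*

**Proof.** Write $\delta=\delta_k(0)$, and let $D$ be the dimension of the product of cubes. Divide it into at most $(3/\delta)^D$ equal cells of side at most $\delta$. Some cell is missed with probability at most $(3/\delta)^D\exp(-L(\delta/3)^D)$. Two players share a slot with probability at most $n^2/L$.

Divide each broadcast into $n$ blocks of at least $\lfloor L/n\rfloor$ repetitions. The number of possible joint draws in a repetition is fixed. So the probability that some block in the stage misses some joint draw is $O(kLe^{-cL})$, for a constant $c>0$.

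These three bounds are summable in $k$. Almost surely none of the three events occurs in a late stage, which proves (c).

If no flagged player influences $i$, then $M_i$ is the same in both queries of a repetition, and $i$ does not raise its flag. Conversely, suppose $j$ influences $i$. Since $M_i$ is affine in each policy, there is a deterministic profile at which some deterministic deviation by $j$ changes $M_i$. For large $k$, the change exceeds $4\delta$ in some entry.

Every block contains a repetition whose first draws form this profile, and whose second draws differ from them only by this deviation. So in each block a raised flag passes from $j$ to $i$. Shortest chains of influence have fewer than $n$ links, which proves (a). As the slots are distinct, (b) follows. □

**Lemma 4** *Almost surely, if all but finitely many queries have the requested accuracy, then $w^k$ converges to a Nash equilibrium, and $\|w_i^k-w_i^{k-1}\|=O(\delta_k(2h_i))$ for every $i$.*

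**Proof.** Fix a sample path on which the conclusions of Lemma 3 hold. We use induction on the ancestor count. Let $\mathcal C$ be a class with count $h$, and write $\varepsilon_k=\delta_k(2h-1)$.

The outside ancestors of $\mathcal C$, if there are any, have counts at most $h-1$. By induction and equation 4, their targets converge and are within $o(\varepsilon_k)$ of their limits after stage $k$. For a joint policy $y$ of $\mathcal C$, let $f(y)$ be the largest regret in $\mathcal C$ when these ancestors play their limits. By Fink's theorem, the zero set $E$ of $f$ is nonempty.

Consider a late stage $k$. When $\mathcal C$ searches, its outside ancestors have finished and submit their targets $w^k$. They start no broadcasts. By Lemma 3, the members of $\mathcal C$ accept together, at the first joint candidate to which none of them objects.

At a candidate $y$, the largest regret that they compute is $f(y)+o(\varepsilon_k)$, uniformly in $y$. So a candidate with $f(y)\le\varepsilon_k/2$ draws no objection, and any accepted candidate has $f(y)\le2\varepsilon_k$.

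Suppose that $E$ has a point within $\rho$ of $w^{k-1}_{\mathcal C}$ in the maximum norm. By Lemma 3(c) and nonexpansiveness, some candidate of radius $\rho$ is within $O(\delta_k(0))=o(\varepsilon_k)$ of that point. As $f$ is Lipschitz, the class accepts that candidate or an earlier one.

The supposition always holds for $\rho=1$. Hence $f(w^k_{\mathcal C})\le2\varepsilon_k$ for all large $k$. The Łojasiewicz inequality and equation 4 now give

$$\mathrm{dist}(w^k_{\mathcal C},E)\le K(2\varepsilon_k)^\theta\le\delta_{k+1}(2h)$$

for all large $k$. From then on, the class always accepts at the smaller radius, which gives the stated bound on its moves. The moves are summable, so $w^k_{\mathcal C}$ converges. Its limit lies in $E$, so every member of $\mathcal C$ has zero regret in the limit. □

#### 3.4.2 Answering the Queries

We now define the rule of Theorem 2. Throughout stage $k$, every player explores at rate $\xi=1/\log(k+2)$. Let $z=w^{k-1}$. For a query $v$, define

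$$x_i(\lambda,\lambda')=z_i+\lambda(v_i-z_i)+\lambda'(u_i-z_i). \tag{5}$$

When all players have these parameters, each entry of $M_i$ is a polynomial in $(\lambda,\lambda')$ of degree at most $n-1$. At the point

$$(\lambda,\lambda')=\left(\frac1{1-\xi},\ \frac{-\xi}{1-\xi}\right) \tag{6}$$

we have $(1-\xi)x_i+\xi u_i=v_i$ for every $i$. There the polynomials equal $M_i(v_{-i})$. The players can thus answer the query by measuring near $(0,0)$ and extrapolating, as in Table 4.

> Let $Q$ be $k^2$ times the number of queries in stage $k$. Put $B=kQ$ and $\nu=e^{-2B^2}$.
>
> Let $\Lambda$ be the sum of the absolute values of the Lagrange weights that extrapolate from the grid $\{\nu,2\nu,\dots,k\nu\}^2$ to the point in equation 6. Let $W\ge B$ be the least integer with $\Lambda W^{-1/3}\le\delta_k(0)/2$.
>
> (1) Run Table 3, answering each query as follows.
>
> - For each grid point, in a fixed order, steer for $B$ episodes to the parameter in equation 5. Then use rate zero for $W$ episodes and record their empirical MDP.
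> - Extrapolate the $k^2$ empirical MDPs to the point in equation 6. The answer is a nearest MDP, in the maximum norm, with rewards in $[1,2]$.
>
> (2) Steer for $k$ episodes to the new target $w_i^k$.

Table 4. The learning rate rule in stage $k$. The parameter changes only through equation 1.

All durations depend only on $k$. So the players keep the same timetable, and the exploration schedule is the same in every game. The steering targets lie in $\Pi_i$ because $2k\nu\le1$. The rates in Table 2 lie in $[0,2]$.

**Lemma 5** *In self-play with discrete rewards, almost surely, in every late stage each steering call ends exactly at its target and satisfies Lemma 2(a), and each query has accuracy $\delta_k(0)$.*

**Proof.** A player makes $Q$ steering calls of length $B\ge k$ and one of length $k$. For large $k$, the conclusion of Lemma 2 fails for one of them with probability at most $2QB^{-2}+2k^{-2}\le4k^{-2}$.

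Policies are constant during each measurement. By equation 3, for large $k$ an empirical MDP has an error above $W^{-1/3}$ with probability at most $W^{-2}$. Over the stage this adds at most $QW^{-2}\le k^{-2}$ per player.

By the Borel–Cantelli lemma, only finitely many stages contain either kind of failure. Since rewards are discrete, only finitely many contain a new reward value. In every remaining stage, all steering calls end at their targets.

For $k\ge n$, interpolation on the grid is exact for the polynomials above. The extrapolated vector is therefore within $\Lambda W^{-1/3}\le\delta_k(0)/2$ of $M_i(v_{-i})$. Passing to a nearest MDP at most doubles the error. □

**Proof of Theorem 2.** By Lemmas 4 and 5, almost surely $w^k$ converges to a Nash equilibrium $w$, and $\|w^k-w^{k-1}\|=O(\delta_k(2n))$.

A late stage $k$ begins with $x=w^{k-1}$. Every steering target in step (1) is within $O(k\nu)$ of that point. So during step (1),

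$$\|x-w^{k-1}\|=O(k\nu e^{B^2})=O(ke^{-B^2}).$$

During step (2),

$$\|x-w^k\|=O\left((\delta_k(2n)+k\nu)\,e^{k^2}\right).$$

Both bounds tend to zero, because $B\ge k$ and $2^k/k^{2n}-k^2\to\infty$. The parameters therefore converge to $w$ along the whole sequence of episodes. Exploration tends to zero, so the policies converge to $w$ as well. □

The same argument applies outside self-play.

**Corollary 1** *In a game with discrete rewards, let some of the players use the rule of Theorem 2. Almost surely, if the remaining players' policies are eventually constant, then all policies converge and every learner has zero regret in the limit. In particular, the rule has Property 1.*

**Proof.** Fix $T$, and modify the remaining players so that they keep their episode-$T$ policies forever. Given the history up to that choice, they are part of the environment. The learners then face a stochastic game with discrete rewards, and their lists of observed rewards stay within a fixed finite set. The proof of Theorem 2 is unaffected by finitely many initial stages, so it applies. If the original policies are constant from $T$ on, the modification changes nothing. Take the union over $T$. □

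### 3.5 Continuous Rewards

Steering relies on guessing a reward exactly. We now show that no other method can extend Theorem 2 to all reward distributions.

Consider a two-player game with $\gamma=0$ and $\mu$ uniform, in which every state is a copy of matching pennies. Player 1 wins on a match. The winner's mean reward is $7/4$ and the loser's is $5/4$. Each reward has independent noise, uniform on $[-1/4,1/4]$. The unique equilibrium is uniform play in every state.

**Theorem 3** *Let this game have sufficiently many states, and let both initial parameters be nonuniform at every state. For any exploration schedules and any nonnegative learning rates chosen before each episode, the policies converge to the equilibrium with probability zero. This holds even if the rates are chosen jointly, with knowledge of the game and the entire history.*

Let $X_s$ and $Y_s$ be the two parameters' weights on Heads in state $s$, minus $1/2$. Convergence to the equilibrium means $X,Y\to0$. Let $\omega=X\wedge Y$ be the vector with entries $X_sY_{s'}-X_{s'}Y_s$ for $s<s'$. Its norm is the area of the parallelogram spanned by $X$ and $Y$.

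The expected step leaves $\omega$ unchanged, whatever the rates. We show that the noise tends to enlarge it. As in the transience proofs of Peres, Popov and Sousi (22), we use a negative power of the norm.

**Lemma 6** *Let $|\mathcal S|$ exceed a suitable absolute constant. Suppose that $\|X\|_\infty,\|Y\|_\infty\le1/4$ and $\omega\ne0$. Let $\omega'$ be the value after one update, without clipping $X$ and $Y$ to $[-1/2,1/2]$. Then for all learning rates,*

$$\mathbb E\|\omega'\|^{-1/2}\le\|\omega\|^{-1/2}.$$

**Proof.** An episode at state $s$ adds $\ell_1\alpha/2$ to $X_s$ and $\ell_2\beta/2$ to $Y_s$. Here $\alpha$ is player 1's reward divided by the probability of its action, with a plus sign for Heads and a minus sign for Tails. The variable $\beta$ is the same for player 2.

We have $|\alpha|,|\beta|\le8$. Given the state and the actions, $\alpha$ and $\beta$ are independent and uniform on intervals of length at least $1/2$. Also

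$$\mathbb E[\alpha\mid s]=(1-\xi^2)Y_s,\qquad \mathbb E[\beta\mid s]=-(1-\xi^1)X_s.$$

With $e_s$ the coordinate vector of state $s$,

$$\omega'=\omega+\|\omega\|\,e_s\wedge v,\qquad v=\frac{\ell_1\alpha Y-\ell_2\beta X}{2\|\omega\|}=:\alpha v_1+\beta v_2.$$

Since $X\wedge X=Y\wedge Y=0$, it follows that $\mathbb E\omega'=\omega$.

Let $q_s$ be the length of the projection of $e_s$ onto the plane spanned by $X$ and $Y$. Then $\sum_sq_s^2=2$. Splitting $e_s$ into its parts within and orthogonal to this plane gives

$$Z:=\frac{\|\omega'\|^2}{\|\omega\|^2}=(1+A)^2+(1-q_s^2)\|v\|^2,\qquad A=\frac{\langle e_s\wedge v,\omega\rangle}{\|\omega\|}.$$

Here $|A|\le q_s\|v\|$ and $\mathbb EA=0$. We must show that $\mathbb EZ^{-1/4}\le1$.

Put $\sigma=\max(\|v_1\|,\|v_2\|)$, which does not depend on $s$. Then $\|v\|\le16\sigma$. Condition on everything except the noise in the coefficient of the longer of $v_1$ and $v_2$. This shows that $\|v\|\ge\sigma/8$ with probability at least $1/2$, in every state.

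*Case 1: $\sigma\le1/160$.* Now $\|v\|\le1/10$ and $|Z-1|\le1/4$. For $|y|\le1/4$ we have $(1+y)^{-1/4}\le1-y/4+y^2$. Also $(Z-1)^2\le8A^2+2\|v\|^4$. Together these give

$$Z^{-1/4}\le1-\frac A2-\frac{\|v\|^2}{5}+9q_s^2\|v\|^2.$$

The expectation is at most $1-\sigma^2/640+4608\,\sigma^2/|\mathcal S|$. This is at most one for large $|\mathcal S|$.

*Case 2: $\sigma>1/160$.* If $q_s\le q\le1/2$, then

$$Z\ge1-2q\|v\|+\tfrac34\|v\|^2\ge1-4q^2+\tfrac12\|v\|^2.$$

Moreover $\|v\|\ge1/1280$ with probability at least $1/2$. So there are absolute constants $q,c>0$ such that $\mathbb E[Z^{-1/4}\mid s]\le1-c$ whenever $q_s\le q$.

At most $2/q^2$ states remain. For these, use $Z^{-1/4}\le|1+A|^{-1/2}$ and write $A=a_1\alpha+a_2\beta$. If $|a_1|,|a_2|\le1/32$, then $|A|\le1/2$. Otherwise $A$ is conditionally uniform on an interval of length at least $1/64$. Either way, $\mathbb E[|1+A|^{-1/2}\mid s]\le23$. Averaging over the states gives at most $1-c+46/(q^2|\mathcal S|)$. This too is at most one for large $|\mathcal S|$. □

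**Proof of Theorem 3.** Fix $T$. Start the process $\|\omega_t\|^{-1/2}$ at time $T$ if the hypotheses of Lemma 6 hold then. Set it to zero from the first time that $X$ or $Y$ leaves the cube $[-1/4,1/4]^{\mathcal S}$. An update that ends in the cube involved no clipping. By Lemma 6, given the history at $T$, the process is a nonnegative supermartingale. So it is almost surely bounded.

An update leaves a coordinate unchanged, clips it to $\pm1/2$, or gives it a continuously distributed value. Almost surely, then, no coordinate is ever zero. Convergence to zero thus requires infinitely many episodes with a nonzero rate, all but finitely many of them unclipped.

After such an episode at state $s$, the entry $X_sY_{s'}-X_{s'}Y_s$, for $s'\ne s$, is a nonconstant affine function of $(\alpha,\beta)$. Almost surely it is nonzero.

So on almost every convergent path there is a $T$ with $\omega_T\ne0$, from which $X$ and $Y$ stay in the cube. On that path $\|\omega_t\|^{-1/2}\to\infty$. For each $T$ this has probability zero. □

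### 3.6 Discussion

#### 3.6.1 Why Sampling Helps

With an exact gradient, a learning rate controls only the speed along one direction, and Theorem 1 shows that this can leave the players trapped. A sampled gradient offers many directions. If its distribution has atoms, a player can bet until it lands exactly on a target. In the game of Theorem 3 there are no atoms, and the noise enlarges an area that the drift cannot reduce.

Theorem 2 is consistent with known obstructions to reaching mixed equilibria. These concern memoryless deterministic dynamics (23), or regularized learners with prescribed step sizes (24). Our rates are random and depend on the history.

#### 3.6.2 Requirements

The players share an episode count, and every state must be a possible starting state. Rewards are positive and no baseline is subtracted, so that every action can be pushed. The rule of Theorem 2 often uses a rate of zero, communicates through tiny policy changes, and has enormously long stages. It establishes what learning rates can achieve, and is not meant for implementation. Theorem 3 concerns one rate per player, and does not cover a separate rate for each state.

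## 4 A Simple Algorithm

If an $\varepsilon$-equilibrium is enough, no steering or signalling is needed, and the rewards may have any distributions on $[1,2]$. It suffices to learn fast when losing and slowly when winning.

### 4.1 WoLF-REINFORCE

The rule is shown in Table 5. In (1), a player is compared with an equilibrium policy or with its own average policy. Here it is compared with a best response, as in regret testing (15). Two further details matter. A player who has just won may keep learning fast, which allows several players to move together. Also, the threshold rises slightly in each round, so that a narrow win is not later reversed by estimation error.

> Choose $\varepsilon>0$, any $\eta>0$, and a constant exploration rate $\xi\in(0,1)$ with $\xi\le\varepsilon(1-\gamma)^2/8$. Start in *fast* mode. In round $m=1,2,\dots$:
>
> (1) Play $m^6$ episodes. In fast mode, draw each $\ell_t$ independently and uniformly from $(0,\eta)$. In *slow* mode, use $\ell_t=\eta/t^2$.
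>
> (2) Play $m^6$ more episodes with $\ell_t=\eta/t^2$. Let $\hat r^m$ be the regret of the current policy in their empirical MDP.
>
> (3) If $\hat r^m>\varepsilon m/(m+1)$, the player is *losing* and is fast in the next round. Otherwise it is *winning*. A slow winner stays slow. A fast winner chooses its next mode by a fair coin.

Table 5. The WoLF-REINFORCE learning rate rule.

### 4.2 Analysis of WoLF-REINFORCE

**Theorem 4** *Consider any stochastic game with rewards in $[1,2]$, played as in Section 2.1, and any initial parameters.*

*(a) Let one player use WoLF-REINFORCE. Almost surely, if the other players' policies converge, then so does the learner's, and its regret in the limit is at most $\varepsilon$.*

*(b) Let all players use WoLF-REINFORCE, possibly with different $\eta$ and $\xi$. Then the policies converge almost surely to an $\varepsilon$-equilibrium.*

We first show that fast players can end up anywhere, however small $\eta$ is.

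**Lemma 7** *Fix the game and the players' values of $\eta$ and $\xi$. For each $\delta>0$ there are $K$ and $p>0$ with the following property. Let a set $F$ of players use the fast rates for $K$ episodes. Given any past and any target parameters, and whatever the others do, with probability at least $p$ every player in $F$ ends within $\delta$ of its target.*

**Proof.** Lemma 1 gives each player a sequence of pushes, of size at most $2$, that reaches its target. By the formula for the projection, two consecutive pushes on one coordinate equal a single push of their total size. So we can split each push into a fixed number of pieces of size at most $\eta_i/2$.

Pad the sequences with pushes of size zero, so that all players go through the states together. The resulting plans have a common length $K$ that does not depend on the starting point or the targets.

With probability bounded below, an episode consists of one step at the planned state, with the planned actions. Given that episode, the push sizes $\ell_ir_i/\pi_i(s,a_i)$ are independent. Each is uniform on an interval $(0,b_i)$ with $\eta_i\le b_i\le2\eta_i|\mathcal A_i|/\xi_i$. So, with probability bounded below, all are within $\delta/K$ of their planned sizes. If this happens $K$ times in a row, nonexpansiveness bounds each player's total error by $\delta$. □

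**Proof of Theorem 4.** We begin with three observations.

First, by equation 2, the sum of $\eta t^{-2}\|\hat g_t\|$ from round $m$ on has expectation $O(m^{-6})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely it is at most $m^{-3}$ for all large $m$. In particular, a player who is eventually always slow converges.

Second, apply equation 3 with $W=m^6$ and $d=m^{-5/2}$. Almost surely, in all late rounds, each entry of the empirical MDP is within $m^{-5/2}$ of an average of its true values during step (2).

Third, consider a parameter that is optimal against fixed opponents, given the player's exploration. Its policy has regret at most $\xi/(1-\gamma)^2\le\varepsilon/8$. Indeed, optimal action values differ by at most $1/(1-\gamma)$, so adding exploration to an optimal policy loses at most $\xi/(1-\gamma)$ per step.

Choose $\delta$ so that moving every parameter by at most $\delta$ changes regrets by at most $\varepsilon/8$. For convenience, let every fast player toss its coin after the test, even when it is losing.

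*Part (a).* Consider a late round in which the learner is fast. Take as its target an optimal parameter against the opponents' policies at the start of the round. Apply Lemma 7 to the last $K$ episodes of step (1). With conditional probability at least $p/2$, the learner lands within $\delta$ of the target and its coin says slow. By the conditional Borel–Cantelli lemma, if there are infinitely many fast rounds, then almost surely this happens infinitely often.

Suppose the opponents converge. After a sufficiently late such landing, the learner's test values are at most $\varepsilon/4+o(1)$ for as long as it uses the slow rates. The thresholds are at least $\varepsilon/2$, so it never loses again. There are therefore only finitely many fast rounds, and the policy converges. All late tests are won, so the limiting regret is at most $\varepsilon$.

*Part (b).* Let $\pi^m$ be the profile at the end of round $m$. By the first two observations, almost surely

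$$\hat r_i^m=\mathrm{reg}_i(\pi^m)+O(m^{-5/2}). \tag{7}$$

Suppose everyone is slow in a late round $m+1$. Then everyone won in round $m$, and $\hat r_i^{m+1}\le\hat r_i^m+O(m^{-5/2})$. The threshold rises by $\varepsilon/((m+1)(m+2))$, which is larger than this error. So everyone wins again, and by induction everyone stays slow forever. It remains to show that such a round occurs.

Let $F$ be the set of fast players in a round. Fix the other policies at their values at the start of the round, and treat exploration as part of the game. Fink's theorem gives equilibrium parameters for $F$.

Call the round *favorable* if $F$ is empty, or if both of the following happen.

- Every player in $F$ ends step (1) within $\delta$ of these parameters.
- All coins in $F$ say fast if some slow player loses, and all say slow otherwise.

By Lemma 7, every late round is favorable with conditional probability at least $2^{-n}p$. So almost surely there are arbitrarily late runs of $n$ favorable rounds.

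In a late favorable round, each player in $F$ has test value at most $\varepsilon/4+o(1)$ and wins. In the next round, either everyone is slow or the fast set is strictly larger. A nonempty set of players can grow at most $n-1$ times. So the run produces a round in which everyone is slow. The policies then converge, and by equation 7 their limit is an $\varepsilon$-equilibrium. □

## 5 Conclusion

Bowling and Veloso asked whether a variable learning rate can reconcile rationality with convergence. For projected REINFORCE in episodic stochastic games with discrete rewards, it can. One rule converges almost surely to an exact equilibrium in self-play, and learns a best response to opponents who become stationary. With arbitrary bounded rewards, a simple WoLF rule achieves both goals up to any $\varepsilon>0$, and exact convergence cannot be guaranteed. With exact gradients, even approximate convergence cannot be guaranteed.

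Two questions remain open. The first is whether the results hold along a single trajectory, where no restarts bring the players back to every state. The second concerns speed. Our proofs wait for rare events, and we do not know whether one learning rate rule can keep these guarantees while converging in polynomial time in zero-sum and potential games.

## References

[1] M. Bowling, M. Veloso, Multiagent learning using a variable learning rate, Artificial Intelligence 136 (2002) 215–250.

[2] B. Yongacoglu, G. Arslan, L. Pavel, S. Yüksel, Paths to equilibrium in games, arXiv:2403.18079 (2024).

[3] R. J. Williams, Simple statistical gradient-following algorithms for connectionist reinforcement learning, Machine Learning 8 (1992) 229–256.

[4] C. Daskalakis, D. J. Foster, N. Golowich, Independent policy gradient methods for competitive reinforcement learning, in: Advances in Neural Information Processing Systems 33, 2020.

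[5] A. M. Fink, Equilibrium in a stochastic n-person game, Journal of Science of the Hiroshima University, Series A-I 28 (1964) 89–93.

[6] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[7] S. Singh, M. Kearns, Y. Mansour, Nash convergence of gradient dynamics in general-sum games, in: Uncertainty in Artificial Intelligence, 2000, pp. 541–548.

[8] M. Bowling, Convergence and no-regret in multiagent learning, in: Advances in Neural Information Processing Systems 17, 2005.

[9] S. Leonardos, W. Overman, I. Panageas, G. Piliouras, Global convergence of multi-agent policy gradient in Markov potential games, in: International Conference on Learning Representations, 2022.

[10] A. Giannou, K. Lotidis, P. Mertikopoulos, E.-V. Vlatakis-Gkaragkounis, On the convergence of policy gradient methods to Nash equilibria in general stochastic games, in: Advances in Neural Information Processing Systems 35, 2022.

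[11] H. Shugart, J. M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423 (2025).

[12] Y. Cai, H. Luo, C.-Y. Wei, W. Zheng, Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback, in: Advances in Neural Information Processing Systems 36, 2023.

[13] A. S. Donmez, Y. Arslantas, M. O. Sayin, Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games, arXiv:2602.00606 (2026).

[14] V. Conitzer, T. Sandholm, AWESOME: A general multiagent learning algorithm that converges in self-play and learns a best response against stationary opponents, Machine Learning 67 (2007) 23–43.

[15] D. P. Foster, H. P. Young, Regret testing: Learning to play Nash equilibrium without knowing you have an opponent, Theoretical Economics 1 (2006) 341–367.

[16] F. Germano, G. Lugosi, Global Nash convergence of Foster and Young's regret testing, Games and Economic Behavior 60 (2007) 135–154.

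[17] B. Yongacoglu, G. Arslan, S. Yüksel, Satisficing paths and independent multiagent reinforcement learning in stochastic games, SIAM Journal on Mathematics of Data Science 5 (2023) 745–773.

[18] S. Hart, A. Mas-Colell, Stochastic uncoupled dynamics and Nash equilibrium, Games and Economic Behavior 57 (2006) 286–303.

[19] Y. Babichenko, Completely uncoupled dynamics and Nash equilibria, Games and Economic Behavior 76 (2012) 1–14.

[20] H. P. Young, Learning by trial and error, Games and Economic Behavior 65 (2009) 626–643.

[21] L. S. Shapley, Some topics in two-person games, in: Advances in Game Theory, Princeton University Press, 1964, pp. 1–28.

[22] Y. Peres, S. Popov, P. Sousi, On recurrence and transience of self-interacting random walks, Bulletin of the Brazilian Mathematical Society 44 (2013) 841–867.

[23] S. Hart, A. Mas-Colell, Uncoupled dynamics do not lead to Nash equilibrium, American Economic Review 93 (2003) 1830–1836.

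[24] A. Giannou, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information, in: Conference on Learning Theory, 2021.
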